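# Fixed points of the order statistics of a random walk: universal tail and intermediate deviation regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sort the positions of an $n$-step random walk with a symmetric, continuous jump distribution, and let $F_n$ be the number of positions that keep their place. We show that the mean of $F_n$ does not depend on the jump distribution and grows like $\pi^{-1}\ln n$, although $F_n$ remains bounded in probability. We then describe the rare events that carry the mean, assuming a bounded jump density with finite variance ($\mu=2$) or Lévy index $0<\mu<2$. For $\mu>1$ we prove that $\mathrm{Prob}[F_n>m]\sim\sqrt2/(\pi\sqrt m)$ when $1\ll m\ll\ln^2n$, and that this tail is cut off at $m\asymp\ln^2n$ by an explicit theta function. The same formulas hold for $\mu\le1$ provided $m\gg\ln n$.

## Introduction

The ranking of the entries of a time series is a basic object of extreme value statistics. For independent and identically distributed (i.i.d.) continuous entries it is a uniform permutation. The number of entries that are already in their sorted place is then asymptotically Poisson with mean one. Here we study this number for a strongly correlated series, the random walk
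$$x_0=0,\qquad x_i=x_{i-1}+\eta_i,\qquad 1\le i\le n .$$
Throughout, the jumps $\eta_i$ are i.i.d., symmetric and without atoms.

Let $M_{1,n}>\dots>M_{n+1,n}$ be the ordered positions. Lacroix-A-Chez-Toine [1] deduced from the Sparre Andersen theorem [2] that the time at which $M_{k,n}$ is reached has the same law for every jump distribution. He also observed that the scaling form of this law diverges where time and rank coincide. This suggests counting the coincidences. We call $l$ a *fixed point* if exactly $l$ positions lie below $x_l$, and we set
$$F_n=\#\{0\le l\le n:\ x_l=M_{n+1-l,n}\}.$$

The probabilities of individual rankings were studied in [3, 4], and fixed points have been counted for pattern-avoiding permutations [5]. We know of no earlier study of $F_n$. The closest result concerns *points of increase*, which lie above all earlier positions and below all later ones. They are special fixed points, and Peres [6] proved that one exists with probability of order $1/\ln n$.

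### Overview and main results

Write $u_j=\binom{2j}{j}4^{-j}$ for $j\ge0$, and $u_j=0$ for $j<0$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every symmetric continuous jump distribution and all $n,m\ge1$,*
$$\boxed{\ \langle F_n\rangle=\sum_{j=0}^{\lfloor n/2\rfloor}u_j^2=\frac{\ln n}{\pi}+O(1),\qquad \mathrm{Prob}[F_n>m]\le\frac{C}{\sqrt m}\ }$$

The full law of $F_n$ is not universal at finite $n$. Already for $n=3$, it depends on the probability that the three jump lengths form a triangle. Our main result is that its tail becomes universal at large $n$. We assume that the jumps have a bounded density $f$ whose Fourier transform satisfies
$$\hat f(k)=1-|a_\mu k|^\mu+o(|k|^\mu)\quad(k\to0),\qquad 0<\mu\le2,\quad a_\mu>0. \tag{H}$$
The case $\mu=2$ is that of finite variance.

**Theorem 2.** *Assume that $f$ is bounded and satisfies (H). Let $n,m\to\infty$ with $m=O(\ln^2n)$. If $\mu\le1$, assume also that $m/\ln n\to\infty$. Then*
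$$\boxed{\ \mathrm{Prob}[F_n>m]\sim\frac1{\ln n}\,\Phi\!\left(\frac m{\ln^2n}\right),\qquad \Phi(z)=4\sum_{k\ge0}e^{-\pi^3(2k+1)^2z/2}\ }$$

Poisson summation gives
$$\Phi(z)=\frac{\sqrt2}{\pi\sqrt z}\sum_{k\in\mathbb Z}(-1)^ke^{-k^2/(2\pi z)} . \tag{1}$$
Under the assumptions of Theorem 2, the intermediate deviation regime $m\asymp\ln^2n$ therefore matches a power law:
$$\boxed{\ \mathrm{Prob}[F_n>m]\sim\frac{\sqrt2}{\pi\sqrt m},\qquad m\ll\ln^2n\ }$$

Since $\int_0^\infty\Phi=1/\pi$, the leading term of the mean comes from events of probability of order $1/\ln n$, on which there are of order $\ln^2n$ fixed points. The transform
$$\lambda\int_0^\infty e^{-\lambda z}\Phi(z)\,dz=\sqrt{2\lambda/\pi}\,\tanh\sqrt{\lambda/2\pi}$$
has the form familiar from the total progeny of a critical branching process run for a finite time. We do not use this analogy in the proofs.

Section 1 collects exact results at finite $n$, and Section 2 completes the proof of Theorem 1. Section 3 shows that fixed points rarely form large local clusters. Section 4 then computes moments and proves Theorem 2.

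Constants $C,c>0$ may change from line to line. They are absolute in Sections 1 and 2. Afterwards they may depend on $f$ and on parameters that are held fixed.

## 1. Finite $n$ results

### 1.1 Mean number of fixed points

The sequence $(u_j)_{j\ge0}$ decreases, $u_j^2=1/(\pi j)+O(j^{-2})$, and $\sum_ju_ju_{L-j}=1$ for $L\ge0$. Let $N_L$ be the number of negative terms among $x_1,\dots,x_L$. The Sparre Andersen theorem [2] states that
$$\mathrm{Prob}[N_L=j]=u_ju_{L-j},\qquad\text{whence}\qquad\mathrm{Prob}[N_L<j]\le C\sqrt{j/L}. \tag{2}$$
It also holds when the jumps are a uniform signed permutation of fixed numbers, provided no nonempty signed subset of these numbers sums to zero.

The *right arm* of a time $l$ is $(x_{l+k}-x_l)_{k\ge0}$, and its *left arm* is $(x_l-x_{l-k})_{k\ge0}$. These are independent random walks. We call their negative terms the *inversions* of $l$, and denote their numbers by $D_l^+$ and $D_l^-$ respectively.

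Exactly $l-D_l^-+D_l^+$ positions lie below $x_l$. Hence $l$ is fixed if and only if $D_l^+=D_l^-$, and we call this common value its *depth*. The same definition applies to a walk on any time interval. By (2),
$$\mathrm{Prob}[\,l\text{ is fixed with depth }j\,]=u_j^2\,u_{l-j}\,u_{n-l-j}. \tag{3}$$
This is the decomposition used in [1]. Its sum over $l$ is $u_j^2$ if $2j\le n$ and zero otherwise, which proves the formula for $\langle F_n\rangle$.

The mean is the trace of the time–rank matrix of [1]. That matrix is also the transition matrix of the lumped Burnside process, whose nonzero eigenvalues $u_j^2$ were found by Diaconis and Zhong [7].

The *scale* of a depth $j\ge1$ is the power of two $J$ with $J\le j<2J$. We often use the mirror symmetry $x_k\mapsto x_n-x_{n-k}$, which exchanges left and right arms.

### 1.2 Ranks of the two endpoints

A segment of the walk has *type* $(a,b)$ if it ends above its starting point, with $a$ positions below its starting point and $b$ positions above its endpoint.

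**Lemma 3.** *A segment of $d$ steps has type $(a,b)$ with probability $u_au_b/(2d)$, for $a,b\ge0$ and $a+b<d$.*

The value $1/(2d)$ for $a=b=0$ is due to Mori, Majumdar and Schehr [8], who derived it for Laplace jumps and conjectured it in general. We need all types. The proof uses wall crossing, a method applied to related problems in [9].

*Proof.* Condition on the jump lengths $y\in(0,\infty)^d$, listed without regard to their order, and count the signed permutations of $y$ of type $(a,b)$. The count is locally constant away from the hyperplanes $\varepsilon\cdot y=0$, where $\varepsilon\in\{-1,0,1\}^d\setminus\{0\}$.

Let $y$ cross a single hyperplane. Only the signed permutations having a tie $x_p=x_q$ on that hyperplane can change type, and each has exactly one tie. Pair such a path with the path that traverses the loop from $p$ to $q$ backwards, by reversing the order and the signs of these jumps.

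On the hyperplane, the two paths visit the same positions and agree outside $(p,q)$. Off it, they have opposite values of $x_q-x_p$. Thus one has type $(a,b)$ before the crossing exactly when the other has type $(a,b)$ after it. The count is therefore the same for all generic $y$.

Now let one jump be longer than all the others together. It must be positive, and the number $k$ of jumps preceding it is uniform on $\{0,\dots,d-1\}$. All positions after it exceed all positions before it. Applying (2) to the two pieces gives
$$\frac1{2d}\sum_ku_au_{k-a}\,u_bu_{d-1-k-b}=\frac{u_au_b}{2d}.\qquad\square$$

### 1.3 Rotations of a segment

The map $(\eta_1,\dots,\eta_d)\mapsto(\eta_2,\dots,\eta_d,-\eta_1)$ preserves the law of the walk. Its $2d$ iterates give the *rotations* of the walk. They are a signed version of the cyclic shifts used by Spitzer [10].

**Lemma 4.** *For a nondecreasing function $g$ and a measurable set $\mathcal B$ of $d$-step walks,*
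$$\mathrm{Prob}\big[x_d>0,\ \#\{0<i<d:x_i\notin(0,x_d)\}=g(x_d),\ x\in\mathcal B\big]\le\frac{\mathrm{Prob}[\text{some rotation lies in }\mathcal B]}{2d}.$$

*Proof.* Put $Y_i=x_i-x_d/2$ and extend this sequence by $Y_{i+d}=-Y_i$. The numbers $|Y_0|,\dots,|Y_{d-1}|$ are almost surely distinct and nonzero. The $k$-th rotation is $(Y_{k+i}-Y_k)_{0\le i\le d}$.

Exactly one of the rotations $k$ and $k+d$ has a positive endpoint, equal to $2|Y_k|$. For that rotation, the count in the statement is $\#\{0\le i<d:|Y_i|>|Y_k|\}$. This decreases strictly with $|Y_k|$, while $g(2|Y_k|)$ does not decrease. So at most one rotation satisfies the first two conditions, and averaging over the $2d$ rotations proves the lemma. $\square$

## 2. Typical fluctuations

In this section we show that fixed points of small depth are unlikely to exist, whatever the jump distribution.

### 2.1 Restarting an arm

Let $y_s$ be a median of the range (maximum minus minimum) of an $s$-step walk. Cutting this walk into independent blocks gives, for $t\le s$,
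$$\mathrm{Prob}[\text{the range of }t\text{ steps exceeds }y_s]\le\frac{\ln2}{\lfloor s/t\rfloor}\le\frac{2t}s. \tag{4}$$
Lévy's inequality gives $\mathrm{Prob}[x_s>y_s/2]\ge1/8$, so $\mathrm{Prob}[x_{2s}>y_s]\ge1/64$. By placing $2s$ such steps in front of a walk, we obtain, for $z\le y_s$,
$$\mathrm{Prob}\big[\#\{1\le k\le L:z+x_k<0\}<2s\big]\le64\,\mathrm{Prob}[N_{L+2s}<4s]. \tag{5}$$

**Lemma 5.** *Let $s\ge J$, and let $\sigma$ be a stopping time with $x_\sigma\le y_s$ whenever $\sigma<\infty$. The mean number of fixed points $l\ge2J$ of scale $J$ whose right arm has $\sigma\le n-l$ is at most*
$$C\sqrt{s/J}\ \mathrm{Prob}[\sigma<\infty,\ N_\sigma<2J].$$

*Proof.* Given the right arm, the left arm has the required number of inversions with probability at most $u_Ju_{l-2J}$. Apply the Markov property at $\sigma=i$, followed by (5) and (2). The coefficient of $\mathrm{Prob}[\sigma=i,N_i<2J]$ is then at most
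$$64\,u_J\sum_{a<4s}u_a\sum_lu_{l-2J}\,u_{n-l-i+2s-a}\le C\sqrt{s/J}.\qquad\square$$

### 2.2 Fixed points of small depth

**Proposition 6.** *For $1\le T\le\ln n$, a fixed point of depth at most $ne^{-T}$ exists with probability at most $C/T$.*

*Proof.* We may take $T$ large. Put $h=ne^{-T/2}$ and $\mathcal Q=\{q:D_q^+=0,\ D_q^-\le h\}$. We first bound the probability that $\mathcal Q$ meets $[0,3n/4]$, adapting the argument of Peres [6].

Let $\pi_q$ be the probability that $q=\min\mathcal Q$ for the walk stopped at time $q$. For the full walk, $\mathrm{Prob}[\min\mathcal Q=q]=\pi_qu_{n-q}$.

Suppose that the event defining $\pi_q$ occurs, that the segment $[q,q+d]$ has type $(0,b)$ with $b\le h$, and that $D^+_{q+d}=0$. Then $q=\min\mathcal Q$ and $D^-_{q+d}\le2h$. For a given value of $q+d$, these events are thus disjoint. Counting the times with $D^+=0$ and $D^-\le2h$, and using Lemma 3, we get
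$$\sum_{b\le2h}u_b\ \ge\ \sum_{b\le h}u_b\sum_{q\le3n/4}\pi_q\sum_{h<d\le n/4}\frac{u_{n-q-d}}{2d}.$$
Since $u_{n-q-d}\ge u_{n-q}$, the set $\mathcal Q$ meets $[0,3n/4]$ with probability at most $C/T$.

By mirror symmetry it suffices to consider fixed points $l\le n/2$. Those of depth zero belong to $\mathcal Q$. For a scale $J\le ne^{-T}$, put $\Lambda=\lfloor(h/2J)^{1/3}\rfloor$ and $s=\Lambda^2J$. Discard the fixed points of scale $J$ for which one of the following holds.

- The time $l$ is less than $2J$. By (3), their mean number is at most $C\sqrt{J/n}$.
- The right arm goes below $-y_s$ by time $\Lambda J$, or below zero after that time. By (2), (4) and Lemma 5 with $J$ in place of $s$, the mean number of these with $l\ge 2J$ is at most $C\Lambda^{-1/2}$.
- The left arm is at most $y_s$ at some time after $\Lambda^3J$. By (2) and the mirror image of Lemma 5, their mean number is at most $C\Lambda\cdot\Lambda^{-3/2}$.

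Summed over the scales, these bounds give $Ce^{-T/12}$.

For a remaining $l$, let $q$ be the time of the minimum on $[l,n]$. Then $q\le l+\Lambda J\le3n/4$ and $x_q\ge x_l-y_s$. All positions before time $l-\Lambda^3J$ lie below $x_q$, so $D_q^-\le2\Lambda^3J\le h$. Hence $q\in\mathcal Q$. $\square$

*End of the proof of Theorem 1.* If $m\le\ln^2n$, take $T=\sqrt m$. The mean number of fixed points deeper than $ne^{-T}$ is at most $CT$, so $\mathrm{Prob}[F_n>m]\le C/T+CT/m$. If $m>\ln^2n$, apply Markov's inequality to $F_n$. $\square$

## 3. Clusters of fixed points

From now on $f$ is bounded and satisfies (H). Let $f_k$ be the density of $x_k$. Gnedenko's local limit theorem [11, Theorem 4.3.1] states that $k^{1/\mu}f_k(k^{1/\mu}z)$ converges uniformly to the symmetric stable density, which is bounded, continuous and positive. We also use
$$f_k\le Ck^{-1/\mu},\qquad\mathrm{Prob}\Big[\max_{i\le k}|x_i|>z\Big]\le Ck\,z^{-\mu}. \tag{6}$$
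The second bound follows from Lévy's inequality, the truncation inequality for characteristic functions, and $1-\hat f(\xi)^k\le Ck|\xi|^\mu$.

The first bound gives $y_s\ge cs^{1/\mu}$. Hence (5) and (2) bound the survival probability, for $z\ge0$, by
$$Q_L(z):=\mathrm{Prob}[z+x_k\ge0\text{ for all }k\le L]\le C(1+z^{\mu/2})\,u_L. \tag{7}$$

### 3.1 Stretching a walk

To estimate the probability of an exact coincidence between ranks, we insert a variable number of extra positions at a controlled height.

Fix $0<\delta\le1/8$. By (6), choose $A_0\ge1$ such that $\mathrm{Prob}[\max_{i\le\kappa}|x_i|>A_0\kappa^{1/\mu}]\le\delta/4$ for every block length $\kappa$. Put $w=A_1\kappa^{1/\mu}$, where $A_1>A_0$ is chosen below. For a walk of $L$ steps we use three notions.

- A time $i$ is *flat* if $i+\kappa\le L$ and the block $[i,i+\kappa]$ stays within $A_0\kappa^{1/\mu}$ of $x_i$.
- *Stretching by $s$* at a flat time $i$ means replacing this block by any block of $\kappa+s$ steps that has the same endpoints and stays within $w$ of $x_i$.
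- The walk is *regular* if at most $\delta L$ times are not flat, and no closed interval of length $3w$ contains more than $\delta L$ positions.

**Lemma 7.** *There are $A_1,\kappa_0,C$, depending on $f$ and $\delta$, such that the following hold for $\kappa\ge\kappa_0$.*

*(a) Let $1\le s\le\kappa$, and let $i$ be flat on an event $\mathcal A$. If an event $\mathcal A'$ for $(L+s)$-step walks contains every walk obtained from $\mathcal A$ by stretching by $s$ at $i$, then $\mathrm{Prob}[\mathcal A]\le C\,\mathrm{Prob}[\mathcal A']$.*

*(b) A walk of $L$ steps is irregular with probability at most $C\sqrt{\kappa/L}$.*

*Proof.* (a) Let $|z|\le A_0\kappa^{1/\mu}$. For large $\kappa$, the local limit theorem gives $f_{\kappa+s}(z)\ge c\kappa^{-1/\mu}$.

If a path from $0$ to $z$ leaves $[-w,w]$, then its first half or its time-reversed second half moves by more than $(A_1-A_0)\kappa^{1/\mu}$. Apply the tail bound in (6) to this half and the density bound to the other half. Such paths contribute at most $C(A_1-A_0)^{-\mu}\kappa^{-1/\mu}$ to the density.

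For large $A_1$, the paths confined to $[-w,w]$ therefore have endpoint density at least $cf_\kappa(z)$. Integrating over $z$ and over the jumps outside the block proves (a).

(b) We may assume $\kappa\le\delta L/8$. The number of times that are not flat has mean at most $\delta L/2$ and variance at most $2\kappa L$, so Chebyshev's inequality handles the first condition.

By (6), the mean number of ordered pairs of positions at distance at most $3w$ is bounded by
$$CL\sum_{k=1}^L\min\{1,(\kappa/k)^{1/\mu}\}\le CL^2\sqrt{\kappa/L}.$$
Failure of the second condition requires $\delta^2L^2$ such pairs, and Markov's inequality applies. $\square$

### 3.2 Equal rank difference and time difference

Consider a walk on $[-t,t]$, with $t$ even and $x_0=0$. For $1\le d\le t/2$, let $\mathcal P_d$ be the event that $x_d>0$ and that exactly $d-1$ positions lie in $(0,x_d)$. It occurs whenever both $0$ and $d$ are fixed points.

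**Lemma 8.** *The sum $\sum_{d\le t/2}\mathrm{Prob}[\mathcal P_d]$ is at most $C\ln t$. If $\mu>1$, it is bounded uniformly in $t$.*

*Proof.* The function
$$g(H)=\#\{k<0:0<x_k<H\}+\#\{k>d:0<x_d-x_k<H\}$$
is nondecreasing and independent of the jumps in $[0,d]$. The event $\mathcal P_d$ is exactly the event of Lemma 4 for this $g$, with no restriction $\mathcal B$. Thus $\mathrm{Prob}[\mathcal P_d]\le1/(2d)$, which proves the first claim.

Now let $\mu>1$ and take $\delta=1/8$. Consider $\Delta\le d<2\Delta$, where $\Delta$ is a power of two with $\kappa_0^2\le\Delta\le t/2$. Set
$$\theta=\max\big\{\Delta^{-1},(\Delta/t)^{(1-1/\mu)/2}\big\},\qquad h=\theta\Delta^{1/\mu},\qquad\kappa=\lceil\theta^{1/2}\Delta\rceil .$$
Then $\kappa\ge\kappa_0$ and $h\le w$. We show that this range of $d$ contributes at most $C\theta^{1/4}$. That suffices, because the sum of $\theta^{1/4}$ over $\Delta$ is bounded.

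Call a flat time $i$ of the segment $[0,d]$ *usable* if $x_i\notin[-w,2w]$. There are three cases.

*Case 1: $x_d>h$.* Then $g(h)<2\Delta$. By Lemma 4 this case contributes at most $p/(2d)$, where $p=\mathrm{Prob}[g(h)<2\Delta]$.

Both pieces defining $g$ have at least $t/2$ steps. Hence, in a walk of $t/2$ steps, each time $i$ has probability at least $p$ that $(x_i,x_i+h)$ contains fewer than $2\Delta$ positions. A half-open interval of length $h$ contains at most $2\Delta$ such $x_i$. Since $\mu>1$, the mean range is at most $Ct^{1/\mu}$ by (6). It follows that $pt\le C\Delta t^{1/\mu}/h$, so $p\le C\theta$.

*Case 2: fewer than $d/4$ times are usable.* Up to a global sign, a rotation consists of a final piece of the walk followed by a reflected initial piece. A regular walk has $\kappa\le\delta d$. Each of its rotations thus has at most $\delta d+2\kappa\le3\delta d$ times that are not flat, and at most $2\delta d$ positions in $[-w,2w]$.

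Every rotation of a regular walk therefore has at least $d/4$ usable times. By Lemmas 4 and 7(b), this case contributes at most $C\theta^{1/4}/d$.

*Case 3: $x_d\le h$ and at least $d/4$ times are usable.* Stretching at a usable time does not change the positions in $(0,x_d)$. It produces a walk in the event $\mathcal P_{d,s}$ that $0<x_{d+s}\le h$ and that exactly $d-1$ positions with times in $[-t,t+s]$ lie in $(0,x_{d+s})$.

Apply Lemma 7(a) at each time, and average over the usable times and over $s$. This case then contributes at most $C\kappa^{-1}\sum_{s=1}^\kappa\mathrm{Prob}[\mathcal P_{d,s}]$.

For fixed $d'=d+s$ the events $\mathcal P_{d,s}$ are disjoint, because increasing $d$ shortens the time interval while requiring more positions. By (6), the sum over $d$ is at most
$$\frac C\kappa\sum_{\Delta\le d'\le3\Delta}\mathrm{Prob}[0<x_{d'}\le h]\le\frac{C\theta\Delta}\kappa\le C\theta^{1/2}.\qquad\square$$

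### 3.3 Size of a cluster

Let $T=T_n$ satisfy
$$T\to\infty,\qquad ne^{-T}\to\infty,\qquad\text{and, if }\mu\le1,\quad T^2/\ln n\to\infty. \tag{8}$$
Put $\Gamma=T$ if $\mu>1$, and $\Gamma=\ln n$ otherwise. Then $K=T\sqrt\Gamma$ satisfies $\Gamma\ll K\ll T^2$. A scale is *admissible* if it lies in $[ne^{-T},n]$.

Fix an integer $R\ge2$ and a number $A>0$. For a fixed point $l$ of admissible scale $J$, put $t=2RJ$ and call $[l-t,l+t]$ its *window*.

- The point is *localised* if all its inversions occur within $RJ$ steps of $l$.
- It is *tame* if its window lies in the time interval of the walk and two conditions hold there. First, $|x_k-x_l|\le AJ^{1/\mu}$ throughout the window. Second, the walk restricted to the window has at most $K$ fixed points of depth at least $ne^{-T}$ within $RJ$ steps of $l$.

**Proposition 9.** *Given $R$ and $\epsilon>0$, there is $A$ such that the following holds for large $n$. For every admissible $J$ and every walk on $[-L,L']$ with $L,L'\ge2t$,*
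$$\mathrm{Prob}[\,0\text{ is a localised fixed point of scale }J\text{ and is not tame}\,]\le\epsilon\,u_Lu_{L'}.$$

*Proof.* Let $\mathcal F$ be the event that $0$ is a localised fixed point of scale $J$. If $E$ depends on the first $t$ steps of the right arm, then
$$\mathrm{Prob}[\mathcal F\cap E]\le u_Ju_{L-2J}\big\langle\mathbf 1_E\,Q_{L'-t}(|x_t|)\big\rangle\le C\,u_Lu_{L'}\,\mathrm{Prob}[E]^{1/3}.$$
Here we used (7), Hölder's inequality, and the bound $\langle|x_t|^{3\mu/4}\rangle\le Ct^{3/4}$ from (6). The constant depends only on $f$ and $R$, and the same estimate holds for the left arm.

Take $\delta=1/(8R)$ and $\kappa=\lfloor\gamma J\rfloor$. Choose $\gamma<1$ small and $A$ large. By (6) and Lemma 7(b), at a cost of $\epsilon u_Lu_{L'}/2$ we may assume that the first $t$ steps of both arms are regular and stay within $AJ^{1/\mu}$ of zero.

By (7), integrating over the jumps outside the window then gives a factor at most $CJu_Lu_{L'}$. For the walk on $[-t,t]$, let $p_d$ be the probability that $0$ is a localised fixed point of scale $J$ with regular arms, and that $d$ is a fixed point of depth at least $ne^{-T}$. Since $K\gg\Gamma$, Markov's inequality reduces the proposition to
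$$\sum_{|d|\le RJ}p_d\le C\,\Gamma/J. \tag{9}$$

By (3), $p_0\le C/J$. By symmetry it remains to consider $d>0$. On the event defining $p_d$, we have $x_d>0$, and at least $J$ times $1\le i\le RJ$ satisfy $x_{-i}>0$. Since $\delta t=J/4$, at least $J/4$ of these times are flat for the left arm and have $x_{-i}$ farther than $w$ from both $0$ and $x_d$.

Stretch the left arm by $s\le\kappa$ at such a time. Then delete the $s$ earliest positions, which are negative because $0$ is localised. The resulting walk on $[-t,t]$ has $D_0^--D_0^+=s$. Moreover:

- if $x_{-i}<x_d$, then $d$ is still a fixed point, with the same depth;
- if $x_{-i}>x_d$, then $\mathcal P_d$ still holds.

Let $\mathcal E_d$ be the union of $\mathcal P_d$ and the event that $d$ is fixed with depth at least $ne^{-T}$. Applying Lemma 7(a), and averaging over $i$ and $s$, gives
$$p_d\le\frac C\kappa\sum_{s=1}^\kappa\mathrm{Prob}[\mathcal E_d,\ D_0^--D_0^+=s]\le\frac CJ\,\mathrm{Prob}[\mathcal E_d].$$
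By (3) and Lemma 8,
$$\sum_{d=1}^{RJ}\mathrm{Prob}[\mathcal E_d]\le\sum_{ne^{-T}\le j\le t}u_j^2+C\Gamma\le C\Gamma .$$
This proves (9). $\square$

## 4. Intermediate deviation regime

We keep assumption (8), and write $F^T$ for the number of fixed points of admissible scale. Its distribution will be obtained by comparison with a count that factorises exactly.

### 4.1 Chains

Times $l_1<\dots<l_r$ cut the walk into segments of lengths $d_0,\dots,d_r$. Let $j_1,\dots,j_r$ be integers with admissible scales $J_1,\dots,J_r$. The times form a *chain* with these depths if $D^-_{l_1}=j_1$, $D^+_{l_r}=j_r$, and each segment $[l_i,l_{i+1}]$ has type $(j_i,j_{i+1})$.

Each $l_i$ then has $j_i$ inversions in each of its two adjacent segments. It may have further inversions elsewhere, so it need not be fixed. By (2) and Lemma 3, the chain has probability
$$u_{d_0-j_1}\,u_{d_r-j_r}\prod_{i=1}^ru_{j_i}^2\prod_{i=1}^{r-1}\frac{\mathbf 1[d_i>j_i+j_{i+1}]}{2d_i}. \tag{10}$$

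Let $W_r$ be the mean number of chains of $r$ times, so that $W_1=\langle F^T\rangle$. Summing over $d_0$, with $d_r$ determined by the total length, replaces the first two factors of (10) by the indicator of
$$j_1+j_r+d_1+\dots+d_{r-1}\le n .$$
Each of the $2r-1$ remaining sums is $O(T)$. Replacing the indicator by the separate restrictions $j_i,d_i\le n$ costs $O(T^{2r-2})$, because it matters only when some variable exceeds $n/(r+1)$.

Put $j_i=ne^{-Tv_i}$. The sum over $d_i$ equals $\frac T2\min(v_i,v_{i+1})+O(1)$. Hence $W_r\sim c_rT^{2r-1}$, where
$$c_r=\frac1{\pi^r2^{r-1}}\int_{[0,1]^r}\prod_{i=1}^{r-1}\min(v_i,v_{i+1})\,dv .$$
The kernel $\min(v,v')$ has the orthonormal eigenfunctions $\sqrt2\sin(\omega_kv)$, with $\omega_k=(k+\frac12)\pi$ for $k\ge0$. Their eigenvalues are $\omega_k^{-2}$ and their integrals are $\sqrt2/\omega_k$. Therefore
$$c_r=4\sum_{k\ge0}(2\pi\omega_k^2)^{-r},\qquad r!\,c_r=-\int_0^\infty z^r\,\Phi'(z)\,dz. \tag{11}$$

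### 4.2 Moments

Take $A$ from Proposition 9 with $\epsilon=R^{-1/2}$. Call a fixed point *good* if it has admissible scale and is localised and tame. Let $G$ be the number of good points.

**Proposition 10.** *For each $r\ge1$ there is $C_r$, independent of $R$, such that*
$$r!\,c_r-C_rR^{-1/2}\le\liminf_{n\to\infty}\frac{\langle G^r\rangle}{T^{2r-1}}\le\limsup_{n\to\infty}\frac{\langle G^r\rangle}{T^{2r-1}}\le r!\,c_r .$$

*Proof of the upper bound.* Say that good points $l,l'$ of scales $J\ge J'$ are *near* if $|l-l'|\le RJ$. In that case all inversions of $l'$ lie in the window of $l$. So $l'$ is a fixed point of this window, with the same depth. By tameness, there are at most $2KG$ near ordered pairs, including the pairs $(l,l)$.

An increasing tuple of good points with no near pair is a chain, since all inversions of each point lie in its adjacent segments. Hence $\langle G\rangle\le W_1$ and, for $r\ge2$,
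$$\langle G^r\rangle\le r!\,W_r+r^2K\langle G^{r-1}\rangle .$$
Since $K=o(T^2)$, the upper bound follows by induction.

*Proof of the lower bound.* We discard chains in four steps, and then check that the remaining ones consist of good points. Put $t_i=2RJ_i$. In this proof the constants $C$ are independent of $R$, whereas the $O(\cdot)$ terms may depend on it.

*Step 1: lengths.* Keep only the chains with
$$j_i\le\frac n{8r}\quad(1\le i\le r),\qquad 6\max(t_i,t_{i+1})\le d_i\le\frac n{8r}\quad(1\le i<r),$$
and with $d_0\ge2t_1$ and $d_r\ge2t_r$.

Violating one of the displayed conditions replaces one of the sums $O(T)$ in Section 4.1 by $O(1)$. When they hold, $d_0+d_r-j_1-j_r\ge n/2$. By (2), the sum over $d_0<2t_1$ is then at most $C\sqrt{t_1/n}$, which makes the sum over $j_1$ bounded. The case $d_r<2t_r$ is symmetric. This step removes $O(T^{2r-2})$ chains on average.

*Step 2: distant inversions in adjacent segments.* Discard a chain if some $l_i$ has an inversion in an adjacent segment more than $RJ_i$ steps away. By symmetry, consider the segment to the right of $l_i$. Fix all the scales.

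Suppose $i<r$, and cut this segment at the first such inversion. The remaining piece has some type $(a,b)$ with $a<2J_i$ and $b<2J_{i+1}$. By the Markov property and Lemma 3, the probability of the segment, summed over $d_i,j_i,j_{i+1}$, is at most
$$\mathrm{Prob}[N_{RJ_i}<2J_i]\sum_{a<2J_i}\ \sum_{b<2J_{i+1}}\ \sum_{a+b<d\le n}\frac{u_au_b}{2d}\le CR^{-1/2}\sqrt{J_iJ_{i+1}}\ T .$$
The other factors of (10) sum to at most $Cu_{J_i}u_{J_{i+1}}T^{r-2}$.

Suppose $i=r$. Bound $u_{d_0-j_1}$ by $u_{d_0-2J_1}$, and bound the factor $u_{j_r}$ from the preceding segment by $u_{J_r}$. The computation in Lemma 5, with $s=J_r$, bounds the sum over $d_0$ and $j_r$ by $CR^{-1/2}$. The other factors sum to at most $CT^{r-1}$.

There are at most $CT^r$ choices of scales. This step therefore removes at most $CR^{-1/2}T^{2r-1}$ chains on average.

*Step 3: tameness.* Attach to $l_i$ the interval $I_i=[l_i-L_i,l_i+L_i']$, where
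$$L_1=d_0,\qquad L_r'=d_r,\qquad L_i'=L_{i+1}=\lfloor d_i/3\rfloor\quad(1\le i<r).$$
These intervals involve disjoint sets of jumps, and $L_i,L_i'\ge2t_i$.

In a remaining chain, each $l_i$ is a localised fixed point of scale $J_i$ for the walk restricted to $I_i$. By (3), this event has probability at most $Cu_{L_i}u_{L_i'}$. The product of these bounds is at most
$$C\,u_{d_0}u_{d_r}\prod_{i=1}^{r-1}d_i^{-1}, \tag{12}$$
and its sum over lengths and scales is at most $CT^{2r-1}$. By Proposition 9, requiring that some $l_i$ is not tame multiplies this bound by $CR^{-1/2}$. Discard these chains.

*Step 4: heights.* Discard a chain if, for some $i<r$,
$$0<x_{l_{i+1}}-x_{l_i}\le A\max(J_i,J_{i+1})^{1/\mu}.$$
At least $d_i/3$ jumps of this segment belong to none of the intervals $I_1,\dots,I_r$. Conditioning on all the other jumps and using (6) multiplies (12) by $CA\,(\max(J_i,J_{i+1})/d_i)^{1/\mu}$. The sum over $d_i$ becomes bounded, so this step removes $O(T^{2r-2})$ chains on average.

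Consider a remaining chain and indices $k>i$. Every position in the segment to the right of $l_k$ is at least
$$x_{l_k}-AJ_k^{1/\mu}>x_{l_{k-1}}\ge x_{l_i}.$$
Together with the mirror statement, this shows that $l_i$ has no inversions outside its adjacent segments. Each $l_i$ is therefore a good fixed point of the whole walk, and
$$\langle G^r\rangle\ge r!\,\big(W_r-CR^{-1/2}T^{2r-1}-O(T^{2r-2})\big).\qquad\square$$

### 4.3 Proof of Theorem 2

By a diagonal argument, we can let $R\to\infty$ so slowly with $n$ that $\langle G^r\rangle\sim r!\,c_rT^{2r-1}$ for every $r$.

By (11), all moments of the finite measures $Tz\,\mathrm{Prob}[G/T^2\in dz]$, including their total mass, converge to those of $-z\Phi'(z)\,dz$. The latter measure has an exponential tail, so it is determined by its moments and the measures converge weakly. Integrating $1/z$ over $(\zeta,\infty)$ gives $T\,\mathrm{Prob}[G>\zeta T^2]\to\Phi(\zeta)$ for every $\zeta>0$.

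The variable $F^T-G$ is nonnegative and has mean $o(T)$. For each $\epsilon>0$ it therefore exceeds $\epsilon T^2$ with probability $o(1/T)$. Since $\Phi$ is continuous, we obtain, for every sequence $T$ satisfying (8),
$$T\,\mathrm{Prob}[F^T>\zeta T^2]\longrightarrow\Phi(\zeta). \tag{13}$$
By monotonicity the convergence is locally uniform in $\zeta>0$.

Passing to subsequences, we may assume that $m/\ln^2n\to z\in[0,\infty)$.

If $z>0$, take $T=\ln n-\sqrt{\ln n}$. By (3), $\langle F_n-F^T\rangle=O(\sqrt{\ln n})=o(T)$. So (13) also holds with $F_n$ in place of $F^T$, which is the claim.

If $z=0$, fix $\zeta>0$ and take $T=\sqrt{m/\zeta}$. The assumptions on $m$ imply (8). A fixed point not counted by $F^T$ has depth less than $2ne^{-T}$, so Proposition 6 gives $\mathrm{Prob}[F_n\ne F^T]\le C/T$ with $C$ absolute. By (13), every limit point of $\sqrt m\,\mathrm{Prob}[F_n>m]$ lies in
$$\big[\sqrt\zeta\,\Phi(\zeta),\ \sqrt\zeta\,\Phi(\zeta)+C\sqrt\zeta\,\big].$$
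By (1), both endpoints tend to $\sqrt2/\pi$ as $\zeta\to0$. Equation (1) also gives $\Phi(m/\ln^2n)/\ln n\sim\sqrt2/(\pi\sqrt m)$, which completes the proof. $\square$

## Conclusion

The divergence in the time–rank distribution of [1] does not mean that a typical walk has many fixed points. It comes from rare walks, whose contribution is described by a single function $\Phi$ for all the jump distributions of Theorem 2. Three questions remain open.

i. Does $F_n$ converge in distribution? For bounded $f$ and $\mu>1$, our results show that subsequential limits exist and that all of them have the tail $\sqrt2/(\pi\sqrt m)$.

ii. What happens for $\mu\le1$ and $m=O(\ln n)$, and does Theorem 2 at the scale $\ln^2n$ extend to every symmetric continuous jump distribution?

iii. Is there a similar universality for the longer cycles of the permutation that sorts the walk?
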